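\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\uS}{\underline{S}}
\newcommand{\BV}{\underline{\mathfrak{B}}}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{Sublattices of Finite Concept Lattices via Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By a theorem of Koyda and Stumme, the non-empty sublattices of the concept
lattice of a finite context correspond bijectively to the closed-subcontexts of
that context. In this work, we derive the theorem from one short induction: a
rectangle is cut in two, and the concepts containing the pieces are combined by
a supremum or an infimum. Intervals, object concepts and Wille's theorem on
closed relations are not needed. In addition, we show that the two theorems on
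Boolean suborders in the same paper do not hold as stated, and we prove
corrected versions with extra conditions on the dimension and on the least or
greatest element.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Formal Concept Analysis (FCA) starts from a table in which crosses record the
attributes of some objects. The maximal rectangles full of crosses are the
concepts of the table, and they form a lattice. It is natural to ask how the
substructures of this lattice show up in the table.

For complete sublattices the answer is given by Wille's closed
relations~\cite{Wille87}. Koyda and Stumme~\cite[Theorem~1]{KS} extend it to all
(non-empty) sublattices of a finite concept lattice by means of
\emph{closed-subcontexts}. We take this correspondence to be the main theorem
of~\cite{KS}, and our aim is a simpler proof of it. Its substance is that the
table covered by the members of a sublattice has no further concepts. The
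classical argument builds up the concept lattice of that table from its object
concepts. We show instead that \emph{every} rectangle of the table, maximal or
not, lies in a member of the sublattice. Unlike concepts, rectangles can be cut
into smaller ones, so this follows at once by induction.

The other two theorems of~\cite{KS} concern maps between Boolean suborders and
Boolean subcontexts. They cannot be reproved at their stated strength, since
they have counterexamples. We prove those of their implications that are true
and refute the others.

As in~\cite{KS}, \textbf{all contexts are finite}, except in
Remark~\ref{rem:infinite}. As usual, \textbf{sublattices are non-empty}.

Section~\ref{sec:recap} fixes the notation, and Section~\ref{sec:related}
reviews earlier work and the origin of the ideas we use.
Section~\ref{sec:closed} contains the whole proof of the main theorem.
Section~\ref{sec:boolean}, which is independent of it, deals with Boolean
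suborders. We compare our proof with the earlier ones in
Section~\ref{sec:comparison} and conclude in Section~\ref{sec:conclusion}.
Readers familiar with FCA need only fact~(R) below before turning to
Section~\ref{sec:closed}.

\section{Recap on Contexts and Rectangles}
\label{sec:recap}

\subsection{Foundations}

Our terminology follows~\cite{GW}. A \emph{context} $\K=(G,M,I)$ has objects
$G$, attributes $M$ and an incidence relation $I\subseteq G\times M$. For
$X\subseteq G$, let $X'$ be the set of attributes incident with all of $X$, and
define $Y'$ dually for $Y\subseteq M$. A \emph{concept} is a pair $c=(A,B)$ with
$A'=B$ and $B'=A$. It is determined by its \emph{extent} $\ext(c):=A$, and also
by its \emph{intent} $B$. Inclusion of extents turns the concepts into the
\emph{concept lattice} $\BV(\K)$, in which
\begin{equation}
\label{eq:ops}
(A,B)\wedge(C,D)\text{ has extent }A\cap C,\qquad
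(A,B)\vee(C,D)\text{ has intent }B\cap D.
\end{equation}

A \emph{rectangle} of $\K$ is a pair $(X,Y)$ with $X\subseteq G$,
$Y\subseteq M$ and $X\times Y\subseteq I$. Either side may be empty. We say that
$(X,Y)$ \emph{lies in} $(A,B)$ if $X\subseteq A$ and $Y\subseteq B$. The
following is a familiar rewording of the definition of a concept.
\begin{itemize}
\item[(R)] The concepts are exactly the maximal rectangles, and every rectangle
lies in a concept.
\end{itemize}
Indeed, no attribute can be added to a rectangle $(X,Y)$ iff $Y=X'$, and no
object can be added iff $X=Y'$. Moreover, $(X,Y)$ lies in $(X'',X')$.

\subsection{Substructures}

A non-empty subset $\uS$ of a lattice is a \emph{sub-$\vee$-semilattice} if it
is closed under binary suprema, a \emph{sub-$\wedge$-semilattice} if it is
closed under binary infima, and a \emph{sublattice} if it is both. It need not
contain the top or the bottom of the lattice.

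For $H\subseteq G$ and $N\subseteq M$, the context
$[H,N]:=(H,N,I\cap(H\times N))$ is a \emph{subcontext} of $\K$. The next notion
also permits the removal of crosses.

\begin{definition}[\cite{KS}]
A context $\Sc=(H,N,J)$ is a \emph{closed-subcontext} of $\K=(G,M,I)$ if
$H\subseteq G$, $N\subseteq M$, $J\subseteq I$ and
$\BV(\Sc)\subseteq\BV(\K)$.
\end{definition}

\section{Related Work}
\label{sec:related}

The closed-subcontexts with $H=G$ and $N=M$ are the closed relations of
Wille~\cite{Wille87}. Their correspondence with the complete sublattices is
proved in~\cite[Section~3.3]{GW}. As noted in~\cite{KS}, an arbitrary sublattice
can be handled by first passing to an interval and then applying that result.
This is the simplest complete earlier proof of the main theorem that we know.
Kauer and Krupka~\cite{KK} construct the closed relation of a complete
sublattice from a set of generators. Felde and Koyda~\cite{FK} use
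closed-subcontexts to describe the removal of intervals from a lattice.

The idea behind our induction comes from another line of work. The
\emph{consensus method} finds all maximal rectangles of a relation by starting
from a cover and repeatedly combining $(A,B)$ and $(C,D)$ into
$(A\cup C,B\cap D)$ and $(A\cap C,B\cup D)$. It goes back to
Malgrange~\cite{Malgrange} and was developed for bicliques by Alexe et
al.~\cite{Alexe}. Lemma~\ref{lem:cut} is in essence the completeness of this
method, applied to a sublattice. We claim no novelty for that principle. Our
contribution is to observe that it yields the main theorem directly, and we
prove it in full in the form we need.

\section{Closed-Subcontexts and Sublattices}
\label{sec:closed}

For a sublattice $\uS$ of $\BV(\K)$, the context covered by $\uS$ is
\[
\K_{\uS}:=\Bigl(\bigcup_{(A,B)\in\uS}A,\ \bigcup_{(A,B)\in\uS}B,\
\bigcup_{(A,B)\in\uS}A\times B\Bigr).
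\]

\begin{lemma}
\label{lem:cut}
Let $\K$ be a finite context and $\uS$ a sublattice of $\BV(\K)$. Then every
rectangle $(X,Y)$ of $\K_{\uS}$ lies in a member of $\uS$.
\end{lemma}

\begin{proof}
We use induction on $|X|+|Y|$. For $|X|,|Y|\le1$ the claim holds by the
definition of $\K_{\uS}$ (and, if $X=Y=\emptyset$, because $\uS$ is non-empty).

If $|X|\ge2$, write $X=X_1\cup X_2$ with proper subsets $X_1,X_2$. By induction,
$(X_1,Y)$ and $(X_2,Y)$ lie in members $c_1$ and $c_2$ of $\uS$. Then $(X,Y)$
lies in $c_1\vee c_2\in\uS$, whose extent contains both extents and whose intent
is the intersection of both intents. If $|Y|\ge2$, cut $Y$ instead and take
$c_1\wedge c_2$.\qed
\end{proof}

This gives \cite[Theorem~1]{KS}.

\begin{theorem}
\label{thm:main}
Let $\K$ be a finite context. For every (non-empty) sublattice $\uS$ of
$\BV(\K)$, the context $\K_{\uS}$ is a closed-subcontext of $\K$. For every
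closed-subcontext $\Sc$ of $\K$, the set $\BV(\Sc)$ is a sublattice of
$\BV(\K)$. The maps $\uS\mapsto\K_{\uS}$ and $\Sc\mapsto\BV(\Sc)$ are mutually
inverse bijections.
\end{theorem}

\begin{proof}
The members of a sublattice $\uS$ are rectangles of $\K_{\uS}$, and they are
maximal there because they are maximal even in $\K$. By Lemma~\ref{lem:cut},
$\K_{\uS}$ has no other maximal rectangles. Hence $\BV(\K_{\uS})=\uS$, and in
particular $\K_{\uS}$ is a closed-subcontext.

Let $\Sc$ be a closed-subcontext and $c,d\in\BV(\Sc)$. The infimum of $c$ and
$d$ in $\BV(\Sc)$ is a concept of $\K$ with extent $\ext(c)\cap\ext(d)$, so it
is their infimum in $\BV(\K)$. The same holds for suprema, using intents. Thus
$\BV(\Sc)$ is a sublattice. Finally, by~(R) every object, attribute and cross of
$\Sc$ belongs to a concept of $\Sc$, so $\K_{\BV(\Sc)}=\Sc$.\qed
\end{proof}

The empty set has to be excluded from the sublattices, here as well as
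in~\cite{KS}. The context $\K_\emptyset$ has the concept
$(\emptyset,\emptyset)$, which is a concept of $\K$ only if $G=M=\emptyset$.

\begin{remark}
\label{rem:infinite}
For infinite $\K$, Theorem~\ref{thm:main} holds with the sublattices replaced by
the non-empty sets $\uS$ that are closed under suprema and infima of all
non-empty families. Since~\eqref{eq:ops} extends to families, only the induction
has to be replaced, and we cut into singletons instead. The case $|X|,|Y|\le1$
is unchanged. If $|X|\le1$ and $Y\ne\emptyset$, each $(X,\{m\})$ with $m\in Y$
lies in some $c_m\in\uS$, so $(X,Y)$ lies in $\bigwedge_m c_m$. Consequently, if
$|X|\ge2$, each $(\{g\},Y)$ with $g\in X$ lies in some $d_g\in\uS$, so $(X,Y)$
lies in $\bigvee_g d_g$. (These two steps are familiar from the lattice version
of the Stone--Weierstrass theorem.) Wille's theorem is the case in which $\uS$
contains the top and the bottom of $\BV(\K)$.
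\end{remark}

\section{Boolean Suborders and Their Associated Subcontexts}
\label{sec:boolean}

We now turn to Theorems~2 and~3 of~\cite{KS}. A suborder of $\BV(\K)$ is
\emph{Boolean of dimension $k$} if it is order-isomorphic to the power set of a
$k$-element set. A subcontext is \emph{Boolean of dimension $k$} if its concept
lattice is. The reduced Boolean contexts are, up to isomorphism, the
contranominal scales $\N^c(k):=(\{1,\dots,k\},\{1,\dots,k\},\ne)$.

In this section, primes always refer to $\K$. For a subcontext $\Sc$, the maps
$\phi_1(A,B):=(A'',A')$ and $\phi_2(A,B):=(B',B'')$ are order embeddings of
$\BV(\Sc)$ into $\BV(\K)$ \cite[Proposition~32]{GW}. Their images are written
$\phi_1(\Sc)$ and $\phi_2(\Sc)$. An object set $X$ \emph{generates} the concept
$(X'',X')$, and an attribute set $Y$ generates $(Y',Y'')$. For a Boolean
suborder $\uS$, put $\psi(\uS):=[H,N]$. Here $H$ is the union of all
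inclusion-minimal object generators of the atoms of $\uS$, and $N$ is the union
of all inclusion-minimal attribute generators of its coatoms.

For a Boolean subcontext $\Sc$, Theorem~2 of~\cite{KS} asserts that
\begin{itemize}
\item[i)] $\psi(\phi_1(\Sc))=\Sc$ iff $\Sc=\psi(\uS)$ for some Boolean
sub-$\vee$-semilattice $\uS$.
\end{itemize}
It adds that $\phi_i(\psi(\phi_i(\Sc)))=\phi_i(\Sc)$ for $i=1,2$ if $\Sc$ is
reduced. For a Boolean suborder $\uS$, Theorem~3 of~\cite{KS} asserts that
\begin{itemize}
\item[i)] $\phi_1(\psi(\uS))=\uS$ iff $\uS$ is a sub-$\vee$-semilattice.
\end{itemize}
In both theorems, part~ii) is the dual statement for $\phi_2$ and $\wedge$.
Part~iii) has both equations on the left and a sublattice on the right.

\subsection{Counterexamples}

The ``if'' direction fails in all three parts of \cite[Theorem~3]{KS}, and no
other choice of the subcontext $\psi(\uS)$ can restore it.

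\begin{proposition}
Let $1\le k<n$. Then $\BV(\N^c(n))$ has a Boolean sublattice of dimension $k$
that differs from $\phi_1(\Sc)$ and $\phi_2(\Sc)$ for every subcontext $\Sc$.
\end{proposition}

\begin{proof}
In $\N^c(n)$ every object set is an extent. The extents of $[H,N]$ are the sets
$H\setminus Y$ with $Y\subseteq N$, that is, all sets between $H\setminus N$ and
$H$. So $\phi_1([H,N])$ is an interval, and dually so is $\phi_2([H,N])$. Now
partition the objects into $k$ blocks. The unions of blocks are the extents of a
Boolean sublattice of dimension $k$. It contains the top and the bottom but not
every concept, so it is not an interval.\qed
\end{proof}

For these sublattices $\psi(\uS)$ is all of $\N^c(n)$. Thus $\psi$ need not
preserve the dimension, contrary to \cite[Lemma~13]{KS}. The next three examples
concern \cite[Theorem~2]{KS}.

\begin{example}
The concepts of $\K=(\{g,h\},\{a,b\},\{(g,a)\})$ form a chain $0<c<1$ with
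$c=(\{g\},\{a\})$. The Boolean sublattice $\uS=\{c,1\}$ yields the Boolean
subcontext $\Sc:=\psi(\uS)=[\{h\},\{a\}]$. However, $\phi_1(\Sc)=\{0,1\}$ and
$\psi(\{0,1\})=[\{h\},\{b\}]\ne\Sc$. This refutes the ``if'' direction of
parts~i) and~iii). The transposed context refutes that of part~ii).
\end{example}

\begin{example}
Let $\K$ be $\N^c(2)$ with an additional object $3$ that has no attributes. The
subcontext $\Sc=[\{3\},\{1\}]$ is reduced and Boolean, and $\phi_1(\Sc)$
consists of the top and the bottom. The top has the minimal object generators
$\{3\}$ and $\{1,2\}$, and the bottom has the minimal attribute generator
$\{1,2\}$. So $\psi(\phi_1(\Sc))=\K$, and $\phi_1(\K)$ has four elements. This
refutes the addendum for $\phi_1$, and transposing refutes it for $\phi_2$.
\end{example}

\begin{example}
In the power set of $\{1,2,3,4\}$, replace each two-element set $P$ by a chain
$P^-<P^+$, as in Day's doubling construction~\cite{Day}. The result is a
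lattice: two incomparable elements have the lowest copy of their union as
supremum and the highest copy of their intersection as infimum. Let $\K$ be its
standard context. The objects are the singletons and the $P^+$, the attributes
are the triples and the $P^-$, and the incidence is $\le$. The singletons and
the triples form a subcontext $\Sc\cong\N^c(4)$. They are also the atoms and the
coatoms of both $\phi_1(\Sc)$ and $\phi_2(\Sc)$, so
$\psi(\phi_1(\Sc))=\psi(\phi_2(\Sc))=\Sc$.

Suppose that $\psi(\uS)=\Sc$ for a Boolean sublattice $\uS$, necessarily of
dimension $k\ge1$. Every $x\ge P^+$ has a minimal object generator containing
$P^+$. Hence no atom of $\uS$ lies above any $P^+$. Dually, no coatom lies below
any $P^-$, so every coatom lies above some $P^+$. Thus no coatom is less than or
equal to an atom, which forces $k\ge3$. Each atom is then the infimum of
strictly larger elements, so it is not a $P^-$. Therefore the atoms are
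singletons, and all four occur since $\psi(\uS)=\Sc$. In a Boolean sublattice
with these atoms, $\{1\}\vee\{2\}=\{1,2\}^-$ would equal
$\{1,2,3\}\wedge\{1,2,4\}=\{1,2\}^+$. This contradiction refutes the ``only if''
direction of part~iii).
\end{example}

\subsection{Corrected Statements}

Two further conditions turn \cite[Theorem~3]{KS} into a true equivalence. We
write $0_{\uS}$ and $1_{\uS}$ for the least and the greatest element of $\uS$.

\begin{theorem}
\label{thm:boolean}
Let $\K$ be a finite context and $\uS$ a Boolean suborder of $\BV(\K)$ of
dimension $k$.
\begin{itemize}
\item[i)] $\phi_1(\psi(\uS))=\uS$ iff $\uS$ is a sub-$\vee$-semilattice,
$\psi(\uS)$ is Boolean of dimension $k$, and $0_{\uS}$ is the least element of
$\phi_1(\psi(\uS))$.
\item[ii)] $\phi_2(\psi(\uS))=\uS$ iff $\uS$ is a sub-$\wedge$-semilattice,
$\psi(\uS)$ is Boolean of dimension $k$, and $1_{\uS}$ is the greatest element
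of $\phi_2(\psi(\uS))$.
\item[iii)] Both equations hold iff $\uS$ is a sublattice and the last two
conditions of each of i) and ii) are satisfied.
\end{itemize}
\end{theorem}

\begin{proof}
Part~ii) is dual to~i), and iii) is their conjunction. In~i), the equation
implies the last two conditions, since $\phi_1$ is an order embedding. So we may
assume these two conditions throughout.

Number the atoms $a_1,\dots,a_k$ and the coatoms $c_1,\dots,c_k$ of $\uS$ such
that $a_i\le c_j$ iff $i\ne j$. Let $\psi(\uS)=[H,N]$ and
$H_i:=H\cap\ext(a_i)$. Then $H=\bigcup_iH_i$, and $H_i$ generates $a_i$. In
particular, $H_i\subseteq\ext(c_j)$ iff $i\ne j$. For $T\subseteq\{1,\dots,k\}$
put
\[
E_T:=\{g\in H\mid g\in\ext(c_j)\text{ for all }j\notin T\}.
\]
This is an extent of $[H,N]$, because each $c_j$ is generated by a subset of
$N$. We have $H_i\subseteq E_T$ iff $i\in T$. So the $2^k$ sets $E_T$ are
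distinct, and by the assumption on the dimension they are all the extents of
$[H,N]$. The least of them, $E_\emptyset$, generates $0_{\uS}$ by assumption.

If $i\notin T$, an object in $H_i\cap E_T$ lies in every $\ext(c_j)$ and hence
in $E_\emptyset$. Therefore $E_T=E_\emptyset\cup\bigcup_{i\in T}H_i$. A union
generates the supremum of the concepts generated by its parts, so
\[
\phi_1(\psi(\uS))=\Bigl\{\,0_{\uS}\vee\bigvee_{i\in T}a_i\Bigm|
T\subseteq\{1,\dots,k\}\Bigr\},
\]
with suprema taken in $\BV(\K)$. This set is closed under $\vee$, so it can
equal $\uS$ only if $\uS$ is a sub-$\vee$-semilattice. Conversely, if $\uS$ is
one, the displayed suprema are those of the Boolean lattice $\uS$, and they run
through all of its elements.\qed
\end{proof}

\begin{corollary}
\label{cor:boolean}
Let $\Sc$ be a Boolean subcontext of dimension $k$ of a finite context. Then
$\psi(\phi_1(\Sc))=\Sc$ iff $\Sc=\psi(\uS)$ for a Boolean
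sub-$\vee$-semilattice $\uS$ that has dimension $k$ and the same least element
as $\phi_1(\Sc)$. The dual statement holds for $\phi_2$.
\end{corollary}

\begin{proof}
If $\psi(\phi_1(\Sc))=\Sc$, then $\uS:=\phi_1(\Sc)$ is Boolean of dimension $k$
and satisfies $\phi_1(\psi(\uS))=\uS$. By Theorem~\ref{thm:boolean} it is a
sub-$\vee$-semilattice. Conversely, for $\uS$ as described,
Theorem~\ref{thm:boolean} gives $\phi_1(\Sc)=\uS$, and we apply $\psi$.\qed
\end{proof}

In particular, the ``only if'' direction is true as stated in all parts of
\cite[Theorem~3]{KS} and in parts~i) and~ii) of \cite[Theorem~2]{KS}. Every
other assertion of these two theorems was refuted above.

\section{Comparison of the Proofs}
\label{sec:comparison}

The second paragraph of our proof of Theorem~\ref{thm:main} is the standard
argument, see~\cite{GW,KS}. The proofs differ in how they treat the inclusion
$\BV(\K_{\uS})\subseteq\uS$. The argument printed in~\cite{KS} records only the
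opposite inclusion. It does not use that $\uS$ is a sublattice, and it does not
address bijectivity. The fair comparison is therefore with the route
through~\cite[Section~3.3]{GW}, which has three steps.
\begin{enumerate}
\item Identify the interval $[0_{\uS},1_{\uS}]$ with the concept lattice of a
subcontext, so that $\uS$ becomes a complete sublattice.
\item For each object $g$, compute its derivations in $\K_{\uS}$ and show that
its object concept is the least member of $\uS$ whose extent contains $g$.
\item Write each concept of $\K_{\uS}$ as a supremum of object concepts, and
check that this supremum is the same in both concept lattices.
\end{enumerate}
That proof is not long either, but Lemma~\ref{lem:cut} replaces all three steps
by a single cut. No derivation, supremum or infimum is computed in $\K_{\uS}$,
and the elements $0_{\uS}$ and $1_{\uS}$ never appear. The hypothesis is used
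exactly as it is given, as closure under two binary operations. The only
prerequisites are~(R) and~\eqref{eq:ops}.

\section{Conclusion}
\label{sec:conclusion}

The correspondence between the closed-subcontexts of a finite context and the
sublattices of its concept lattice follows from one induction on rectangles. The
argument carries over to infinite contexts if closure under all non-empty
suprema and infima is required. Ordinary subcontexts, together with $\phi_1$ and
$\phi_2$, do not even reach all Boolean sublattices, so the removal of crosses
is essential.

Theorem~\ref{thm:boolean} determines which Boolean suborders are recovered from
the particular subcontext $\psi(\uS)$. We have not determined which of them are
the image of some subcontext under $\phi_1$ or $\phi_2$, and we leave this as a
question.

\end{document}
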